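# A Tight $1-1/e$ Guarantee, up to a Granularity Term, for Communication, Caching, and Computation Placement with Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispersed computing network must decide how to forward requests, where to compute, and which data and results to cache. For this problem with congestion-dependent costs, Zhang and Yeh state a guarantee of $\frac12M^*+N^*$, up to a vanishing error. Here $M^*$ is the link and processor cost saved by an optimal strategy, and $-N^*$ is its cache cost.

We give a deterministic polynomial-time algorithm that attains $(1-1/e)M^*+N^*-\Gamma$, up to a vanishing error. It applies to loop-free forwarding on any topology, with convex nondecreasing costs whose derivatives are Lipschitz over the attainable loads. The granularity term $\Gamma$ is zero for linear costs. On a fixed network with bounded load per data object and capacities proportional to the catalog size $|\mathcal C|$, it is $O(|\mathcal C|^{-2})$.

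Unless $\mathrm P=\mathrm{NP}$, on instances with static forwarding restrictions the coefficient $1-1/e$ is optimal, and every coefficient above $1/2$ requires a worst-case loss of order $\Gamma$. We also show that the earlier guarantee fails as stated. For linear cache prices and polynomially growing costs, we obtain a multiplicative approximation of the total cost with no additive term.

## 1 Introduction

Applications such as model inference and VR rendering repeatedly apply computations to large data objects. A network can lower their latency by moving a computation, by storing its input nearby, or by storing its result for reuse. These decisions interact. A cache is useful only if requests are routed to it, and routing them there may congest links and processors.

Constant-factor guarantees are known when part of this interaction is absent. Ioannidis and Yeh [3] obtain $1-1/e$ for joint caching and routing with linear link costs and fixed cache capacities. With fixed routes and nonlinear costs, Mahdian et al. [4] obtain $1-1/e$ for fixed capacities, and Zhang and Yeh [2] obtain a coefficient of $1/2$ for elastic caches. Dehghan et al. [5] allow congestion in a single-hop model. Li et al. [6] treat general routing with link capacities, but their overall algorithm is a heuristic.

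The closest work is the LOAM framework of Zhang and Yeh [1]. It combines arbitrary topologies, convex costs, elastic caches and reuse of results. Its Theorem 1 derives a coefficient of $1/2$ from the "submodular + concave" theorem of Mitra, Feldman and Karbasi [7]. That theorem needs a nondecreasing submodular part, whereas the function used in [1] is nonincreasing. Section 3.1 gives a three-node network on which the stated conclusion fails. The $1-1/e$ results of [7] also require monotonicity, so they do not repair the argument.

We take a different route. We price each resource at its marginal cost, choose caches and routes together at those prices, and then reconcile the choices made at different prices. Several ingredients are known. The greedy rule and its logarithmic bound are those of Jin et al. [8]. Frank–Wolfe iterations followed by Shapley–Folkman rounding are used by Dubois-Taine and d'Aspremont [9], and variance bounds for such rounding appear in Bonnans et al. [10]. Our subproblem is NP-hard, so we show that its greedy solution competes, at all prices, with one fixed load vector built from the optimal fractional strategy.

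Our contributions are as follows.

- For smooth convex costs, we compute a single loop-free strategy with integral caches that has coefficient $1-1/e$ and additive loss $\Gamma$ (Theorem 1).
- For linear cache prices and costs of growth degree $d$, we approximate the optimal total cost $T^*$ within the factor $3+8d^2\ln(T_{\min}/T^*)$, where $T_{\min}$ is the best cost without caching (Theorem 2).
- For constant request rates, with costs evaluated at time-averaged loads, an online version attains $1-1/e$ without $\Gamma$ (Theorem 3).
- With static forwarding restrictions, we show that the coefficient and the order of $\Gamma$ are optimal unless $\mathrm P=\mathrm{NP}$. Without restrictions, we show that no positive coefficient is attainable with vanishing error, under the same assumption (Theorem 4).

## 2 Network model

### 2.1 Computing network with caches

We use the model of [1]. The network is a directed graph $(\mathcal V,\mathcal E)$ in which every link has a reverse link. There is a finite set $\mathcal F$ of computations and a finite catalog $\mathcal C$ of data objects. Object $k$ is held permanently by a nonempty set $\mathcal S_k$ of servers. Node $i$ requests computation $m$ on object $k$ at rate $r_i(m,k)$.

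A request travels as a computation interest (CI) until some node agrees to compute it. That node issues a data interest (DI) for the input. A cached result stops a CI, and a cached object or a server stops a DI. Responses retrace the paths of the interests.

We record this process in a layered *state graph*. It has CI states $(i,m,k)$, DI states $(i,k)$, and three kinds of arcs.

| Arc | Load caused by one unit of flow |
|---|---|
| $(i,m,k)\to(j,m,k)$, for $(i,j)\in\mathcal E$ | result size $L^{\rm c}_{mk}$ on link $(j,i)$ |
| $(i,m,k)\to(i,k)$ | workload $W_{imk}$ on processor $i$ |
| $(i,k)\to(j,k)$, for $(i,j)\in\mathcal E$ and $i\notin\mathcal S_k$ | data size $L^{\rm d}_k$ on link $(j,i)$ |

A state $(i,k)$ with $i\in\mathcal S_k$ is a *server state*. We write $r_q$ for the exogenous rate at state $q$, which is zero at DI states.

As in [1], the operator may impose *static blocked sets*, which delete some forwarding arcs. Our algorithms work with or without them. We discard states that no request can reach, and assume that every remaining state has a path to a server state. Let $\mathcal U$ be the set of remaining non-server states.

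### 2.2 Forwarding and caching strategies

A strategy $\phi$ assigns a fraction $\phi_{uv}\ge0$ to every arc, subject to
$$y_u:=1-\sum\nolimits_v\phi_{uv}\ge0 .$$
For $u\in\mathcal U$, the number $y_u$ is the caching variable of the corresponding result or object. At a server state, $y_u=1$ and no cache space is used.

Following [1], we consider only *loop-free* strategies, in which the arcs with $\phi_{uv}>0$ contain no directed cycle. Let $\mathcal D$ be the set of these strategies. The traffic is the unique solution of
$$t_u=r_u+\sum\nolimits_v t_v\phi_{vu},$$
and arc $(u,v)$ carries flow $t_u\phi_{uv}$.

The vector $\mathbf F$ collects the resulting link and processor loads. The vector $\mathbf Y$ collects the cache occupancies $Y_i=\sum_u s_uy_u$, where the sum is over states $u\in\mathcal U$ at node $i$ and $s_u\ge0$ is the storage size.

### 2.3 Problem formulation

Let $\mathcal R$ be the set of links, processors and caches, so that $|\mathcal R|=|\mathcal E|+2|\mathcal V|$. Each resource $\ell$ has a convex nondecreasing cost $c_\ell:[0,\infty)\to[0,\infty]$ with $c_\ell(0)=0$. Let $H(\mathbf F)$ be the total link and processor cost, and $B(\mathbf Y)$ the total cache cost. With $\mathbf z=(\mathbf F,\mathbf Y)$ and $\Psi(\mathbf z)=H(\mathbf F)+B(\mathbf Y)$, the problem is
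$$\min_{\phi\in\mathcal D}\ T(\phi):=\Psi(\mathbf z(\phi)). \tag{1}$$
We write $\phi^*$ for an optimal strategy and $T^*$ for its cost. It may cache fractionally and split traffic.

Let $T_0$ and $T_{\min}$ be the largest and smallest costs of strategies that cache nothing. The gain studied in [1] is
$$G(\phi)=T_0-T(\phi)=M(\phi)+N(\phi),\qquad M=T_0-H,\quad N=-B .$$

Let $\sigma_{k\ell}$ be the largest load that the states of object $k$ can place on resource $\ell$, and let $\bar\sigma_\ell=\sum_k\sigma_{k\ell}$. All load vectors lie in the box $\mathcal Z=\prod_\ell[0,\bar\sigma_\ell]$.

**Assumption 1.** Each $c_\ell$ is finite and differentiable on $[0,\bar\sigma_\ell]$, and its derivative is $\Lambda_\ell$-Lipschitz there.

This assumption takes the place of the finiteness and smoothness hypotheses in Theorem 1 of [1]. The M/M/1 cost $z/(\mu-z)$ satisfies it when $\bar\sigma_\ell<\mu$. Define
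$$K=\sum_\ell\Lambda_\ell\bar\sigma_\ell^2,\qquad \Gamma_k=\frac18\sum_\ell\Lambda_\ell\sigma_{k\ell}^2,\qquad \Gamma=\max_{\mathcal C'\subseteq\mathcal C,\ |\mathcal C'|\le|\mathcal R|}\ \sum_{k\in\mathcal C'}\Gamma_k .$$
We call $\Gamma$ the *granularity term*. None of our algorithms needs to know these constants. Running times count arithmetic operations and evaluations of $c_\ell$ and $c'_\ell$.

For a comparison strategy $\phi^\dagger\in\mathcal D$ with loads $(\mathbf F^\dagger,\mathbf Y^\dagger)$, and for $\theta\ge0$, our benchmark is
$$U_\theta(\phi^\dagger)=(1-e^{-\theta})H(\mathbf F^\dagger)+e^{-\theta}T_{\min}+B(\theta\mathbf Y^\dagger).$$
At $\theta=1$ it satisfies
$$T_0-U_1(\phi^\dagger)=\Big(1-\frac1e\Big)M(\phi^\dagger)+N(\phi^\dagger)+\frac{T_0-T_{\min}}e. \tag{2}$$

## 3 Offline method: $1-1/e$ approximation

### 3.1 Why local gradients are not enough

Consider one task of rate $1$ with unit sizes, a requester $o$, a relay $v$ and a server $s$. CI forwarding is blocked and computation is free. The permitted DI hops are $o\to s$, $o\to v$ and $v\to s$, with unit costs $1$, $\delta$ and $1$, where $0<\delta<1/4$. The cache price is $2$ at $o$ and $\delta$ at $v$. If $\phi_c$ is the fraction on the computation arc, then
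$$H=\phi_c\big(\phi_{os}+\phi_{ov}(\delta+\phi_{vs})\big),$$
$$B=2(1-\phi_c)+2(1-\phi_{os}-\phi_{ov})+\delta(1-\phi_{vs}).$$
Here $T_0=1+\delta$. The optimum routes to $v$ and caches there, so $M(\phi^*)=1$ and $N(\phi^*)=-\delta$.

Algorithm 1 of [1] moves toward the feasible point that maximizes the inner product with $\nabla M+2\nabla N$. Its suggested starting point is the shortest path without caching, $(\phi_c,\phi_{os},\phi_{ov},\phi_{vs})=(1,1,0,1)$. At this point the combined gradient is $(3,3,3-\delta,2\delta)$, whose unique maximizer is the starting point itself.

The algorithm therefore returns gain $\delta$ after any number of iterations, while the stated bound tends to $1/2-\delta$. Progress requires opening the cache and rerouting the requests in the same step.

### 3.2 A facility-location reformulation

We first write any fractional strategy as a weighted combination of such joint steps.

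**Lemma 1.** Let $\phi^\dagger\in\mathcal D$. For all states $q,u$ there are a number $\pi_{qu}\in[0,1]$ and a flow of value $r_q\pi_{qu}$ from $q$ to $u$, with link and processor load $\mathbf P_{qu}$, such that
$$\sum_u y^\dagger_u\pi_{qu}=1\ \ \forall q,\qquad \sum_{q,u}y_u^\dagger\mathbf P_{qu}=\mathbf F^\dagger,\qquad \sum_q\mathbf P_{qu}\le\mathbf F^\dagger\ \ \forall u. \tag{3}$$
The sums over $u$ include server states.

*Proof.* See Appendix A. ∎

Let $h:2^{\mathcal U}\to\mathbb R$ be nonincreasing, and let $b_u\ge0$ be prices. Put $\Delta_u(S)=h(S)-h(S\cup\{u\})$ and $b(S)=\sum_{u\in S}b_u$.

The procedure **Greedy**$(h,b)$ starts from $S=\{u:b_u=0\}$. While some $u\notin S$ has $\Delta_u(S)>b_u$, it adds an element maximizing $\Delta_u(S)/b_u$. This is the return-on-investment rule of [8]. We need its guarantee in a form that does not assume submodularity.

**Lemma 2.** Suppose that weights $w_u\ge0$ and a number $A$ satisfy
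$$\sum_{u\in\mathcal U}w_u\Delta_u(S)\ge h(S)-A\qquad\text{for all }S\subseteq\mathcal U. \tag{4}$$
Then the output $S$ of Greedy$(h,b)$ satisfies, for every $\theta\ge0$,
$$h(S)+b(S)\le(1-e^{-\theta})A+e^{-\theta}h(\emptyset)+\theta\sum_u w_ub_u .$$

*Proof.* See Appendix B. ∎

Given resource prices $\mathbf p\ge0$, the procedure **Price**$(\mathbf p)$ works as follows.

1. Give each arc a length equal to the price of its unit load. For a state $u\in\mathcal U$ at node $i$, let $b_u$ be $s_u$ times the price of cache $i$.
2. Let $\operatorname{dist}_q(S)$ be the distance from $q$ to the nearest server state or state of $S$. Run Greedy$(h,b)$ with $h(S)=\sum_qr_q\operatorname{dist}_q(S)$.
3. Cache the resulting set $S$. Forward along a shortest-path forest rooted at $S$ and the server states.

The result is a loop-free strategy with all entries in $\{0,1\}$.

**Lemma 3.** Under Assumption 1, let $\mathbf z\in\mathcal Z$ and $\mathbf p=\nabla\Psi(\mathbf z)$, and let $\mathbf a$ be the load vector of Price$(\mathbf p)$. For every $\phi^\dagger\in\mathcal D$ and $\theta\ge0$,
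$$\Psi(\mathbf z)+\langle\mathbf p,\mathbf a-\mathbf z\rangle\le U_\theta(\phi^\dagger). \tag{5}$$

*Proof.* See Appendix C. ∎

### 3.3 Algorithm with $1-1/e$ approximation

Different objects have disjoint state graphs, so their strategies can be chosen separately. Algorithm 1 builds a mixture of priced solutions and then retains one solution per object.

**Algorithm 1: Price, mix and round.** The input is an integer $J\ge1$.

1. Set $\mathbf z^{(0)}=\mathbf 0$. For $n=1,\dots,J$, run Price$(\nabla\Psi(\mathbf z^{(n-1)}))$. Write its load as $\mathbf a^{(n)}=\sum_k\mathbf a_k^{(n)}$, where $\mathbf a_k^{(n)}$ is due to object $k$. With $\gamma_n=2/(n+1)$, set
$$\mathbf z^{(n)}=(1-\gamma_n)\mathbf z^{(n-1)}+\gamma_n\mathbf a^{(n)}. \tag{6}$$
2. Find a basic feasible solution $\omega\ge0$ of
$$\sum_n\omega_{kn}=1\quad(k\in\mathcal C),\qquad \sum_{k,n}\omega_{kn}\mathbf a_k^{(n)}=\mathbf z^{(J)}. \tag{7}$$
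3. For each object $k$ in turn, replace its contribution $\sum_n\omega_{kn}\mathbf a_k^{(n)}$ by a single $\mathbf a_k^{(n)}$ with $\omega_{kn}>0$. Choose the one that minimizes $\Psi$ of the resulting total load.
4. Return the strategy $\phi^{\rm out}$ that uses the selected solution for each object.

**Theorem 1.** Under Assumption 1, Algorithm 1 runs in time polynomial in the instance size and $J$. It returns $\phi^{\rm out}\in\mathcal D$ with integral caching decisions. For every $\phi^\dagger\in\mathcal D$ and $\theta\ge0$,
$$T(\phi^{\rm out})\le U_\theta(\phi^\dagger)+\Gamma+\frac{2K}{J+1}.$$
In particular,
$$G(\phi^{\rm out})\ \ge\ \Big(1-\frac1e\Big)M(\phi^*)+N(\phi^*)+\frac{T_0-T_{\min}}e-\Gamma-\frac{2K}{J+1}. \tag{8}$$

*Proof.* See Appendix D. ∎

Because of the term $(T_0-T_{\min})/e$, the coefficient $1-1/e$ also holds when savings are measured against the *best* cache-free strategy. The definitions of $K$ and $\Gamma$ give the following special cases.

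**Corollary 1.**

(i) If all costs are linear, then (8) holds with $K=\Gamma=0$ and $J=1$.

(ii) Suppose that $\sigma_{k\ell}\le\sigma$ and $c_\ell(z)=\hat c_\ell(z/|\mathcal C|)$, where each $\hat c_\ell'$ is $\hat\Lambda$-Lipschitz on $[0,\sigma]$. Then the total additive loss in (8) is at most
$$\hat\Lambda\sigma^2\left(\frac{|\mathcal R|^2}{8|\mathcal C|^2}+\frac{2|\mathcal R|}{J+1}\right).$$

The term $\Gamma$ does not decrease with $J$. It can be large if one object nearly saturates a resource, or if steep penalties model hard capacities. Section 5 shows that a loss of this order is necessary in the worst case.

### 3.4 Linear cache prices: no additive term

With linear cache prices, a heavy object can be spread over several copies at a proportional storage cost. This gives a multiplicative guarantee for (1) that does not involve $\Gamma$.

Let $h_{\rm flow}(S)$ be the minimum of $H$ over all flows that carry rate $r_q$ from each state $q$ to $S$ and the server states. This is a convex flow problem, and we treat its exact solution as a subroutine.

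**Algorithm 2: Greedy with rerouting.** Let $b_u$ be the cost of caching state $u$. Run Greedy$(h_{\rm flow},b)$, cache its output $S$, and route according to an optimal flow for $S$.

**Theorem 2.** Suppose that all cache costs are linear. Suppose also that each link and processor cost is finite and continuously differentiable on $[0,\infty)$, and that for some $d\ge1$,
$$c_\ell'(tz)\le t^{d-1}c_\ell'(z)\qquad(t\ge1,\ z>0). \tag{9}$$
Algorithm 2 solves $O(|\mathcal U|^2)$ convex flow problems and returns $\phi^{\rm out}\in\mathcal D$ with integral caching decisions. For all $\phi^\dagger\in\mathcal D$, $\varepsilon\in(0,1]$ and $\theta\ge0$,
$$T(\phi^{\rm out})\le(1+\varepsilon)H(\mathbf F^\dagger)+e^{-\theta}T_{\min}+\frac{8d^2\theta}{\varepsilon}B(\mathbf Y^\dagger).$$
In particular, if $T^*>0$, then
$$T(\phi^{\rm out})\le\Big(3+8d^2\ln\frac{T_{\min}}{T^*}\Big)T^* .$$

*Proof.* See Appendix E. ∎

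Condition (9) holds for polynomials of degree at most $d$ with nonnegative coefficients. It also covers M/M/1 costs whose attainable utilization is at most $\rho<1$: continue the cost linearly beyond that load and take $d=(1+\rho)/(1-\rho)$.

A constant coefficient on the gain yields a cost ratio that grows linearly in $T_0/T^*$. For fixed $d$, the ratio in Theorem 2 grows only logarithmically.

## 4 Online solution

Suppose that request rates are constant, time is divided into equal slots, and loads are measured exactly. Let $\bar{\mathbf z}^{(n)}$ be the average load over the first $n$ slots, with $\bar{\mathbf z}^{(0)}=\mathbf 0$.

**Algorithm 3: Online pricing.** In slot $n$, use the strategy Price$(\nabla\Psi(\bar{\mathbf z}^{(n-1)}))$.

Each resource computes its price from its own average load. Given these prices, Price can be run separately for each object, using only that object's state graph and request rates.

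**Theorem 3.** In this setting, under Assumption 1, for all $n\ge1$, $\phi^\dagger\in\mathcal D$ and $\theta\ge0$,
$$\Psi(\bar{\mathbf z}^{(n)})\le U_\theta(\phi^\dagger)+\frac{K(1+\ln n)}{2n}.$$
Consequently,
$$\liminf_{n\to\infty}\big(T_0-\Psi(\bar{\mathbf z}^{(n)})\big)\ge\Big(1-\frac1e\Big)M(\phi^*)+N(\phi^*).$$

*Proof.* See Appendix D. ∎

As in the relaxation of [1], costs are evaluated at mean loads and changes of cache contents are not charged. Here routes change together with the caches, so the mean load need not come from a single strategy in $\mathcal D$. The theorem does not bound the average of the per-slot costs.

## 5 Limits of approximation

We say that an algorithm *achieves* $(\alpha,E)$ if it always returns $\phi\in\mathcal D$ with
$$G(\phi)\ge\alpha M(\phi^*)+N(\phi^*)-E$$
for some optimal $\phi^*$.

**Theorem 4.** Assume $\mathrm P\ne\mathrm{NP}$, and fix $\alpha\le1$. In each case below there is a constant $\eta>0$, depending only on $\alpha$, for which the statement holds. All instances satisfy Assumption 1.

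(a) If $\alpha>1-1/e$, no polynomial-time algorithm achieves $(\alpha,\eta T_0)$. This holds even when all costs are linear, so that $\Gamma=0$, and static blocked sets make the state graph acyclic.

(b) If $\alpha>1/2$, no polynomial-time algorithm achieves $(\alpha,\eta(\Gamma+T_0))$. This holds even when cache costs are linear and static blocked sets make the state graph acyclic.

(c) If $\alpha>0$, no polynomial-time algorithm achieves $(\alpha,\eta T_0)$ on instances without blocked sets. This holds even with one task, linear link and processor costs, and convex cache costs.

*Proof.* See Appendix F. ∎

Part (a) shows that the coefficient in Theorem 1 is optimal. Part (b) shows that every improvement on $1/2$ must lose a constant fraction of $\Gamma$ in the worst case. Part (c) shows that, with unrestricted loop-free forwarding, no other polynomial-time algorithm can provide the kind of guarantee stated in [1].

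## 6 Conclusion

For smooth convex costs, joint forwarding, caching and computation placement admits the coefficient $1-1/e$, up to a term that measures the granularity of individual objects. Over instances that may have static blocked sets, both the coefficient and the order of this term are optimal unless $\mathrm P=\mathrm{NP}$. We have not determined the best coefficient without an additive term on acyclic state graphs. By Theorem 4(b), it is at most $1/2$.

## A Proof of Lemma 1

Start a random walk at $q$. At state $u$, it stops with probability $y_u^\dagger$ and moves to $v$ with probability $\phi^\dagger_{uv}$. By loop-freeness, it visits each state at most once and eventually stops.

Let $\pi_{qu}$ be the probability that the walk visits $u$. It stops at $u$ with probability $y_u^\dagger\pi_{qu}$, which gives the first identity. The numbers $t_u=\sum_qr_q\pi_{qu}$ solve the traffic equations. Hence $\mathbf F^\dagger$ is the sum over $q$ of $r_q$ times the expected load of the walk from $q$.

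Give each path from $q$ to $u$ a weight equal to $r_q$ times the product of $\phi^\dagger$ over its arcs. This defines a flow of value $r_q\pi_{qu}$. Its load $\mathbf P_{qu}$ is $r_q$ times the expected load accumulated up to the visit to $u$, counted as zero if there is no visit.

A prefix has no more load than the whole walk, so $\sum_q\mathbf P_{qu}\le\mathbf F^\dagger$. Given any prefix ending at $u$, the walk stops there with probability $y_u^\dagger$. Splitting the expected load according to the stopping state gives the second identity. ∎

## B Proof of Lemma 2

Let $\beta=\sum_uw_ub_u$, and let $S_0$ be the initial set.

If $\beta=0$, then $S_0$ contains the support of $w$, so (4) gives $h(S_0)\le A$. Also $h(S_0)\le h(\emptyset)$ and $b(S_0)=0$. Every step decreases $h+b$, which proves this case.

Suppose that $\beta>0$, and define
$$\psi(g)=\begin{cases}g,&g\le\beta,\\ \beta+\beta\ln(g/\beta),&g>\beta.\end{cases}$$
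This function is increasing, concave and differentiable.

Consider a step that adds $u$ to $S$. Put $g=h(S)-A$ and $\varrho=\Delta_u(S)/b_u>1$. The greedy choice gives $\Delta_v(S)\le\varrho b_v$ for every $v$, so (4) implies $g\le\varrho\beta$. Therefore $1/\varrho\le\psi'(g)$, and by concavity,
$$b_u\le\psi'(g)\Delta_u(S)\le\psi(g)-\psi\big(g-\Delta_u(S)\big).$$
Thus $b(S)+\psi(h(S)-A)$ never increases.

At termination, $\Delta_v(S)\le b_v$ for all $v$, so (4) gives $h(S)-A\le\beta$. It follows that
$$b(S)+h(S)-A\le\psi\big(h(\emptyset)-A\big).$$
The tangent to $\psi$ at $\beta e^\theta$ gives $\psi(g)\le e^{-\theta}g+\theta\beta$ for every real $g$. Substituting this bound completes the proof. ∎

## C Proof of Lemma 3

Split $\mathbf p=(\mathbf p_F,\mathbf p_Y)$ in the same way as $\mathbf z$. These prices are nonnegative. Apply Lemma 1 to $\phi^\dagger$.

For $u\in\mathcal U$ and any $S$,
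$$\Delta_u(S)=\sum_qr_q\big(\operatorname{dist}_q(S)-\operatorname{dist}(q,u)\big)^+\ \ge\ \sum_q\Big(r_q\pi_{qu}\operatorname{dist}_q(S)-\langle\mathbf p_F,\mathbf P_{qu}\rangle\Big).$$
The inequality holds because $\pi_{qu}\in[0,1]$ and every path from $q$ to $u$ has length at least $\operatorname{dist}(q,u)$. If $u$ is a server state, the right-hand side is at most zero.

Multiply by $y_u^\dagger$ and sum over all states. By (3),
$$\sum_{u\in\mathcal U}y_u^\dagger\Delta_u(S)\ge h(S)-\langle\mathbf p_F,\mathbf F^\dagger\rangle .$$
This is (4) with $w=y^\dagger$, for which $\sum_uw_ub_u=\langle\mathbf p_Y,\mathbf Y^\dagger\rangle$.

Let $\mathbf F^0$ be the load of a cache-free strategy of cost $T_{\min}$. That strategy routes every request to a server, so $h(\emptyset)\le\langle\mathbf p_F,\mathbf F^0\rangle$. The output of Price satisfies $\langle\mathbf p,\mathbf a\rangle=h(S)+b(S)$. Lemma 2 now gives
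$$\langle\mathbf p,\mathbf a\rangle\le\langle\mathbf p,\mathbf z^\theta\rangle,\qquad \mathbf z^\theta:=\big((1-e^{-\theta})\mathbf F^\dagger+e^{-\theta}\mathbf F^0,\ \theta\mathbf Y^\dagger\big).$$
By the convexity of $\Psi$ and then of $H$,
$$\Psi(\mathbf z)+\langle\mathbf p,\mathbf z^\theta-\mathbf z\rangle\le\Psi(\mathbf z^\theta)\le U_\theta(\phi^\dagger).$$
These two inequalities prove (5). The argument does not require $\mathbf z^\theta$ to be the load of a strategy. ∎

## D Proofs of Theorems 1 and 3

**Mixing.** We use the standard Frank–Wolfe recurrence [11], with Lemma 3 in place of exact linear minimization. Fix $U=U_\theta(\phi^\dagger)$, which we may assume finite, and put $\epsilon_n=\Psi(\mathbf z^{(n)})-U$.

For any step sizes $\gamma_n\in[0,1]$, the iterates of (6) remain in $\mathcal Z$. Assumption 1 gives
$$\Psi(\mathbf z^{(n)})\le\Psi(\mathbf z^{(n-1)})+\gamma_n\big\langle\nabla\Psi(\mathbf z^{(n-1)}),\mathbf a^{(n)}-\mathbf z^{(n-1)}\big\rangle+\frac{\gamma_n^2K}2 .$$
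By Lemma 3,
$$\epsilon_n\le(1-\gamma_n)\epsilon_{n-1}+\gamma_n^2K/2. \tag{10}$$

The averages in Algorithm 3 satisfy (6) with $\gamma_n=1/n$. Then (10) reads $n\epsilon_n\le(n-1)\epsilon_{n-1}+K/(2n)$. Summing and using (2) proves Theorem 3.

For $\gamma_n=2/(n+1)$, inequality (10) implies $n(n+1)\epsilon_n\le(n-1)n\epsilon_{n-1}+2K$. Summing gives
$$\Psi(\mathbf z^{(J)})\le U+\frac{2K}{J+1}. \tag{11}$$

**Rounding.** Since $\gamma_1=1$, the vector $\mathbf z^{(J)}$ is a convex combination of $\mathbf a^{(1)},\dots,\mathbf a^{(J)}$. Using its weights for every object solves (7), and repeated Gaussian elimination turns this solution into a basic one.

A basic solution has at most $|\mathcal C|+|\mathcal R|$ positive entries, and each object has at least one. Hence at most $|\mathcal R|$ objects have more than one, and step 3 changes only these objects.

Consider the turn of such an object $k$. Let $\mathbf z$ be the current total load and $\bar{\mathbf a}$ the object's current contribution. Let the random vector $\mathbf X$ equal $\mathbf a_k^{(n)}$ with probability $\omega_{kn}$. Then $\mathbb E\mathbf X=\bar{\mathbf a}$ and $X_\ell\in[0,\sigma_{k\ell}]$, so $\operatorname{Var}X_\ell\le\sigma_{k\ell}^2/4$.

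Both $\mathbf z$ and $\mathbf z-\bar{\mathbf a}+\mathbf X$ lie in $\mathcal Z$. The first-order term has mean zero, so
$$\mathbb E\,\Psi(\mathbf z-\bar{\mathbf a}+\mathbf X)\le\Psi(\mathbf z)+\frac12\sum_\ell\Lambda_\ell\operatorname{Var}X_\ell\le\Psi(\mathbf z)+\Gamma_k .$$
The choice made in step 3 is no worse than this expectation. The total increase is therefore at most $\Gamma$. Together with (11) and (2), this proves both bounds of Theorem 1.

Each object finally uses one integral forest strategy, so $\phi^{\rm out}$ is integral and loop-free. Each call to Price needs shortest-path computations and at most $|\mathcal U|$ greedy steps, so the running time is polynomial. ∎

## E Proof of Theorem 2

Write $h=h_{\rm flow}$. This function is nonincreasing, and $h(\emptyset)\le T_{\min}$.

**From flows to strategies.** Decompose an optimal flow for $S$ into paths and cycles. Discard the cycles, cut each path at its first state in $S$, and cancel any cycles in the resulting sum. No load increases.

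Cache $S$, and let each state with positive outflow forward in proportion to that outflow. The other states of $\mathcal U\setminus S$ receive no traffic. Let them forward along a fixed forest rooted at the server states. The resulting strategy is loop-free and costs $h(S)+b(S)$.

**A rerouting step.** Fix $S$ and an optimal flow for it, written as a sum of paths. Let $\mathbf X_q$ be the load of the paths from $q$, and put $\mathbf F=\sum_q\mathbf X_q$, so that $H(\mathbf F)=h(S)$. Apply Lemma 1 and define
$$\mathbf P_u=\sum_q\mathbf P_{qu},\qquad \mathbf Q_u=\sum_q\pi_{qu}\mathbf X_q .$$
By (3),
$$\mathbf P_u\le\mathbf F^\dagger,\quad \mathbf Q_u\le\mathbf F,\quad \sum_uy_u^\dagger\mathbf P_u=\mathbf F^\dagger,\quad \sum_uy_u^\dagger\mathbf Q_u=\mathbf F. \tag{12}$$

Set $\lambda=\varepsilon/(6d^2)$ and fix $u$. For each $q$, scale its current paths by $1-\lambda\pi_{qu}$, and add $\lambda$ times the flow from $q$ to $u$ given by Lemma 1. The new flow is feasible for $S\cup\{u\}$, so
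$$\Delta_u(S)\ge H(\mathbf F)-H(\mathbf F-\lambda\mathbf Q_u+\lambda\mathbf P_u). \tag{13}$$
If $u$ is a server state, the new flow is feasible for $S$ itself, and (13) holds with left-hand side zero.

**One resource.** Fix a link or processor with cost $c$. Use plain letters for its coordinates, and put $x=F+\lambda F^\dagger$. Since $c'$ is nondecreasing, (12) gives
$$c(F)-c(F-\lambda Q_u+\lambda P_u)\ge\lambda Q_u\,c'((1-\lambda)F)-\lambda P_u\,c'(x).$$
The sum of the right-hand sides with weights $y_u^\dagger$ equals $\lambda Z$, where
$$Z=F\,c'((1-\lambda)F)-F^\dagger c'(x).$$

Let $\kappa=(1-\lambda)^{d-1}$ and $\zeta=d\lambda+1/\kappa$. If $x>0$, then (9) and Bernoulli's inequality give
$$F\,c'((1-\lambda)F)\ge\kappa x(F/x)^dc'(x)\ge\kappa(x-d\lambda F^\dagger)c'(x).$$
Hence
$$Z\ge\kappa c'(x)(x-\zeta F^\dagger)\ge\kappa\big(c(x)-c(\zeta F^\dagger)\big)\ge\kappa\big(c(F)-\zeta^dc(F^\dagger)\big).$$
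The second step uses convexity. The last uses $x\ge F$ and $c(\zeta z)\le\zeta^dc(z)$, which follows by integrating (9). If $x=0$, then $F=F^\dagger=0$ and the final bound is trivial.

**Summation.** We have $\kappa\ge1-d\lambda\ge5/6$. Therefore
$$\zeta\le1+3d\lambda,\qquad \zeta^d\le e^{\varepsilon/2}\le1+\varepsilon,\qquad \frac1{\lambda\kappa}\le\frac{8d^2}\varepsilon .$$
Summing over resources and using (13) gives
$$\sum_{u\in\mathcal U}\frac{y_u^\dagger}{\lambda\kappa}\Delta_u(S)\ge h(S)-(1+\varepsilon)H(\mathbf F^\dagger).$$
Since $\sum_{u\in\mathcal U}y_u^\dagger b_u=B(\mathbf Y^\dagger)$, Lemma 2 proves the first bound. For the second, take $\phi^\dagger=\phi^*$, $\varepsilon=1$ and $\theta=\ln(T_{\min}/T^*)$. ∎

## F Proof of Theorem 4

Since $\alpha\le1$ and $H\ge0$, an algorithm achieving $(\alpha,E)$ returns a strategy with
$$T(\phi)\le(1-\alpha)T_0+T^*+E. \tag{14}$$

All constructions use one computation, one server, unit request rates, unit sizes and free processors. The cost of a *hop* $i\to j$ means the cost of link $(j,i)$, which carries the responses. Unspecified link costs are zero. In parts (a) and (b), all CI forwarding is blocked, and each object's DIs may use only the hops listed for it.

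### F.1 Part (a)

For every fixed $\epsilon>0$, approximating Set Cover on $n$ elements within $(1-\epsilon)\ln n$ is NP-hard [13]. We use the iterated reduction of Guha and Khuller [12].

Choose a rational $\omega\in(1-\alpha,1/e)$. Set $\eta=\omega-(1-\alpha)$ and $\delta=-1-\ln\omega$, both of which are positive. By trying all values, we may assume that the optimal cover size $\kappa$ is known.

Suppose that $n'$ elements are still uncovered. Build a network with one object as follows.

- Each uncovered element is a requester with cache price $1$.
- Each set $I$ is a node with cache price $b=\omega n'/\kappa$.
- Each element has a free hop to every set containing it.
- Each set has a hop to the server with cost $c(z)=z$.

Here $T_0=n'$ and $T^*\le b\kappa=\omega n'$. By (14), the algorithm returns a strategy with $T(\phi)\le2\omega n'$.

The cache cost at an element is at least the probability that its request is answered locally. Consequently,
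$$T(\phi)\ge\sum_x\min_{I\ni x}(1-y_I)+b\sum_Iy_I .$$
Select the sets with $y_I>\tau$, where $\tau$ is uniform on $[0,1]$. The right-hand side is then the expected number of uncovered elements plus $b$ times the expected number of selected sets.

By checking all distinct thresholds, we find $t\kappa$ sets that leave a fraction $f$ of the $n'$ elements uncovered, with $f+\omega t\le2\omega$. In particular, $t\le2$ and $f<1$. If $f>0$, the tangent to the logarithm at $\omega$ gives
$$\ln f\le\ln\omega+f/\omega-1\le-\delta-t\le-(1+\delta/2)t .$$

Repeat until every element is covered. The values of $t$ in all rounds but the last sum to at most $\ln n/(1+\delta/2)$, and the last is at most $2$. This approximates Set Cover within $2+\ln n/(1+\delta/2)$, a contradiction.

### F.2 Part (b)

A Label Cover instance is a bipartite graph with edge set $Q$ and no isolated vertices, together with maps $\tau_\xi:\Sigma_1\to\Sigma_2$ for $\xi\in Q$. An edge $\xi=(v,w)$ is satisfied if $\tau_\xi$ maps the label of $v$ to the label of $w$. For every fixed $\epsilon>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most $\epsilon|Q|$ edges [14, 15].

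Choose a rational $\delta$ with $0<\delta<(2\alpha-1)/5$, and take $\epsilon=\delta^3$.

**Construction.** Put $\nu=\delta/|\Sigma_2|$ and define
$$\chi(t)=\begin{cases}0,&t\le0,\\ t^2/(2\nu),&0\le t\le\nu,\\ t-\nu/2,&t\ge\nu.\end{cases}$$
Then $t^+-\nu/2\le\chi(t)\le t^+$. The derivative $\chi'$ takes values in $[0,1]$ and is $(1/\nu)$-Lipschitz.

For each $\xi\in Q$ and $a\in\Sigma_2$, create a *gate* $(\xi,a)$. This is a hop between two new nodes, with cost $\chi(z-|\tau_\xi^{-1}(a)|)$ at load $z$. There are two kinds of objects, and each object has its own requester.

- For each left vertex $v$ and label $l\in\Sigma_1$, object $(v,l)$ has one permitted path. It crosses the gates $(\xi,\tau_\xi(l))$ for all edges $\xi$ at $v$, and then reaches the server. Its requester has cache price $\delta\deg v$.
- For each right vertex $w$, object $w$ has one permitted path for each $a\in\Sigma_2$. This path crosses the gates $(\xi,a)$ for all edges $\xi$ at $w$. It then visits a new node $(w,a)$ with cache price $\delta\deg w$, and reaches the server by a hop of cost $z\deg w$.

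All connecting hops are free, and all other nodes have cache price $2|Q|$. The paths of any one object are internally disjoint. Hence a request cannot switch between them, and the state graph is acyclic.

Only gates have nonlinear costs, and each object puts load at most $1$ on a gate. There are $|Q|(|\Sigma_1|+|\Sigma_2|)$ pairs of an object and a gate it may use. Thus
$$\Gamma\le\frac{|\Sigma_1|+|\Sigma_2|}{8\nu}\,|Q|. \tag{15}$$

**Cost of a strategy.** Caching at a node of price $2|Q|$ can be removed without increasing $T$. Indeed, setting $y_u$ to zero releases at most $y_u$ units of flow, and the cost slopes along any permitted path sum to at most $2|Q|$.

At the requester of $(v,l)$, replace the result and data caching variables $(y^{\rm c},y^{\rm d})$ by $(0,\ y^{\rm c}+y^{\rm d}-y^{\rm c}y^{\rm d})$. This preserves link loads and does not increase storage.

After these changes, a strategy is described by caching variables $y_{vl}$ and $y_{wa}$, and by path shares $x_{wa}$ with $\sum_ax_{wa}=1$. Write $|y_v|=\sum_ly_{vl}$ and $|y_w|=\sum_ay_{wa}$. For $\xi=(v,w)$, put $\bar y_{\xi a}=\sum_{l\in\tau_\xi^{-1}(a)}y_{vl}$.

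Gate $(\xi,a)$ has load $|\tau_\xi^{-1}(a)|-\bar y_{\xi a}+x_{wa}$. Therefore $T=\sum_\xi T_\xi$, where
$$T_\xi=\sum_a\chi(x_{wa}-\bar y_{\xi a})+\sum_ax_{wa}(1-y_{wa})+\delta(|y_v|+|y_w|). \tag{16}$$
Without caching, $T_\xi\le2$, so $T_0\le2|Q|$. By (15), there is a constant $\eta>0$ with $\eta(\Gamma+T_0)\le\delta|Q|$.

**Satisfiable instances.** Let $x$ and $y$ be the indicator vectors of a satisfying labeling. Then $T_\xi=2\delta$ for every edge. By (14), the algorithm's output costs at most
$$(2-2\alpha+3\delta)|Q|<(1-2\delta)|Q| .$$

**Instances of value at most $\delta^3$.** Consider any strategy of the form above. Call an edge *light* if $|y_v|+|y_w|<1/\delta$. Every other edge has $T_\xi\ge1$.

For $y\in[0,1]$,
$$(x-\bar y)^++x(1-y)\ge y(x-\bar y)+x(1-y)=x-\bar yy .$$
Substituting in (16) gives
$$T_\xi\ge1-\frac\delta2-\sum_a\bar y_{\xi a}y_{wa}.$$

Label the vertices independently at random. An endpoint of a light edge has total caching mass below $1/\delta$, so it can take each label with probability at least $\delta$ times the corresponding caching variable. A light edge is then satisfied with probability at least $\delta^2\sum_a\bar y_{\xi a}y_{wa}$. No labeling satisfies more than $\delta^3|Q|$ edges, so
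$$\sum_{\xi\text{ light}}\sum_a\bar y_{\xi a}y_{wa}\le\delta|Q| .$$
Every strategy therefore costs at least $(1-2\delta)|Q|$. The algorithm would distinguish the two cases, a contradiction.

### F.3 Part (c)

Approximating the longest simple path of an undirected graph within any constant factor is NP-hard [16]. Let $\mathcal G_0$ be such a graph. By trying all values, we may assume that the number $n^*$ of vertices on a longest path is known.

Fix an integer $A\ge\ln(4/\alpha)$ and set $\eta=\alpha/4$. We may assume $n^*\ge A$, since shorter paths can be found by enumeration.

Add a requester $o$ adjacent to every vertex of $\mathcal G_0$, and a server $s$ adjacent only to $o$. No arc is blocked. The hop $o\to s$ has cost $c(z)=z$. Nodes $o$ and $s$ have cache price $1$, and each vertex $i$ of $\mathcal G_0$ has cache cost
$$B_i(Y)=\frac{n^*}2\big((Y-A/n^*)^+\big)^2 .$$
In a loop-free strategy without caching, every request crosses $o\to s$ exactly once. Thus $T_0=1$.

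Now send the CI to the first vertex of a longest path and compute there. Send the DI along the path, then to $o$, and then to $s$. Cache the data with probability $A/n^*$ at each vertex of the path. This storage is free, so
$$T^*\le(1-A/n^*)^{n^*}\le e^{-A}\le\alpha/4 .$$
By (14), the algorithm returns a strategy with $1-T(\phi)\ge\alpha/2$.

The support of $\phi$ is acyclic. Dynamic programming therefore finds a path $P$ in it, starting at the requesting state, that maximizes $\sum_{u\in P\cap\mathcal U}y_u$.

Let $\operatorname{hit}(u)$ be the probability that a request at $u$ eventually stops at a cache. It is zero at the server state, and elsewhere $\operatorname{hit}(u)=y_u+\sum_v\phi_{uv}\operatorname{hit}(v)$. Backward induction bounds its value at the requesting state by $\sum_{u\in P\cap\mathcal U}y_u$.

A request that stops at no cache must cross $o\to s$. If $V(P)$ is the set of nodes visited by $P$, it follows that
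$$\frac\alpha2\le1-T(\phi)\le\sum_{i\in V(P)}\big(Y_i-B_i(Y_i)\big).$$
The terms for $o$ and $s$ vanish, and every other term is at most $(A+1)/n^*$. Hence $P$ visits at least $\alpha n^*/(2A+2)$ vertices of $\mathcal G_0$.

The CI part of $P$ is a simple path starting at $o$. Its DI part is a simple path that visits $o$ at most once. Deleting $o$ and $s$ leaves at most three simple paths of $\mathcal G_0$, and one of them has at least $\alpha n^*/(6A+6)$ vertices. This is a constant-factor approximation of the longest path, a contradiction. ∎
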